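# A Short Convergence Proof for Single Observation Adaptive Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Single observation search simulates each sampled point once and estimates the objective by averaging over shrinking balls. Kiatsupaibul, Smith and Zabinsky proved that its optimal value estimates converge with probability one on mixed discrete-continuous domains. We give a short, self-contained proof in which one exponential moment controls the bias, the noise and the random sample size together. The proof also permits faster shrinking radii and extends to noise with exponential tails.

*Keywords:* Simulation optimization, adaptive random search, shrinking ball estimates, almost sure convergence

## 1. Introduction

When an objective function can be observed only through a noisy simulation, a search method has to divide its effort between finding good points and recognizing them. We consider the problem

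$$\min_{x\in S} f(x),\qquad f(x)=\mathbb E[g(x,\xi)], \tag{P1}$$

where $\xi$ is a random element and $S\subset\mathbb R^d$ is a finite union of compact convex sets. Such sets accommodate continuous, integer and mixed variables. The optimal value is denoted by $f^*$.

Replication can be avoided by pooling observations from neighboring points. Devroye [3] used nearest neighbor averages in optimization, and Baumert and Smith [2] used shrinking balls with pure random search; see also Andradóttir and Prudius [1]. Kiatsupaibul, Smith and Zabinsky allowed adaptive sampling in their single observation search algorithms (SOSA), first on convex domains [6] and then on the domains of (P1) [7]. Zhang and Hu [9] analyze a different shrinking ball algorithm for Lipschitz objectives.

The main result of [7], its Theorem 2, is that the optimal value estimates of SOSA converge to $f^*$ with probability one. The proof there, which is the only earlier one we know, has two stages. The first shows that, outside events of summable probability, the balls around *every* feasible point receive enough samples. It draws on Theorem 4 of [6], a coupling with Bernoulli trials, and an argument from Lemma 2 of [1]. The second stage invokes Theorem 3 of [6], a martingale analysis of the estimation error, to pass from these counts to convergence.

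In this paper we prove the theorem without counting the samples in any ball. An average exceeds a threshold exactly when the excesses of its terms over that threshold have a positive sum. After an initial segment, each observation that falls in the ball adds a term of negative conditional mean to this sum, and each of the others adds zero. A single Chernoff bound then replaces both stages. The only probability theorems needed are Markov's inequality and the first Borel–Cantelli lemma. The restriction $\gamma>1/2$ on the exponent governing the radii in [7] also disappears.

The individual devices are not new. The martingale viewpoint, and the use of a slowing sequence to make the initial segment negligible, come from [6]. Clearing the random denominator of a ratio is familiar from Fieller's method [4]. Bounding an exponential moment through conditional second moments is the method of Bernstein and Freedman [5]. Our last step is the classical convergence argument for random search, as in Solis and Wets [8]. The contribution here is to combine them so that no uniform count and no separate treatment of the error terms is required.

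## 2. Single Observation Search Algorithms

We recall the algorithm of [6, 7]. Its inputs are deterministic radii $r_n>0$, a deterministic slowing sequence of integers $1\le i_n\le n$, and sampling distributions $q_n$ on $S$, each of which may depend on all earlier points and observations. The Euclidean ball with center $x$ and radius $r$ is written $B(x,r)$; it may be taken open or closed.

**SOSA.** For $n=1,2,\ldots$, carry out the following steps.

**Step 1:** Draw $X_n$ from $q_n$. Observe $Y_n=g(X_n,\xi_n)$, where $\xi_n$ is a copy of $\xi$ independent of $X_n$ and of the past.

**Step 2:** At each point $x\in\{X_1,\ldots,X_n\}$, form the estimate

$$\hat f_n(x)=\frac{\sum_{k=1}^n \mathbf 1\{X_k\in B(x,r_k)\}\,Y_k}{\sum_{k=1}^n \mathbf 1\{X_k\in B(x,r_k)\}}. \tag{1}$$

**Step 3:** Report $\hat f_n^*=\min_{j\le i_n}\hat f_n(X_j)$, together with a point $x_n^*\in\{X_1,\ldots,X_{i_n}\}$ that attains the minimum.

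The denominator in (1) is at least one, since $x$ is itself a sample point.

## 3. Convergence Analysis

We work under the four assumptions of [7].

**Assumption 1:** $S=S_1\cup\cdots\cup S_K$, where each $S_i$ is nonempty, compact and convex.

Let $d_i$ be the dimension of $S_i$, and put $d^*=\max\{1,d_1,\ldots,d_K\}$. Let $\mu_i$ be $d_i$-dimensional Lebesgue measure on the affine hull of $S_i$, understood as a unit mass when $d_i=0$. Then $\mu_i(S_i)>0$.

**Assumption 2:** $f$ is continuous on $S$.

**Assumption 3:** There is a constant $\alpha<\infty$ such that $\mathbb P(|g(x,\xi)-f(x)|<\alpha)=1$ for every $x\in S$.

**Assumption 4:** Each $q_n$ is a mixture $\sum_{i=1}^K p_{n,i}q_{n,i}$, where $p_{n,i}\ge\bar p$ and $q_{n,i}$ is a distribution on $S_i$ whose density with respect to $\mu_i$ is at least $\bar q$ on $S_i$. The constants $\bar p,\bar q>0$ do not depend on $n$ or on the history.

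We require the parameters to satisfy, for some $0<\gamma<1$ and $\kappa>0$,

$$r_n\to0,\qquad r_n\ge\kappa n^{-(1-\gamma)/d^*},\qquad i_n\to\infty,\qquad i_n/n^\gamma\to0. \tag{2}$$

Theorem 2 of [7] treats the special case $1/2<\gamma<1$ and $i_n\le n^s$ with $s<\gamma$. The conditions $r_n\to0$ and $p_{n,i}\ge\bar p$ appear in the discussion and proof in [7], although not in its formal statement. Section 5 shows that the theorem is false without either one.

Let $\mathcal H_k=\sigma(X_1,\xi_1,\ldots,X_k,\xi_k)$, with $\mathcal H_0$ trivial. By Step 1, the conditional law of $X_k$ given $\mathcal H_{k-1}$ is $q_k$, and

$$\mathbb E[Y_k\mid\mathcal H_{k-1},X_k]=f(X_k). \tag{3}$$

Convexity and Assumption 4 enter only through the following lemma.

**Lemma 1.** *Under Assumptions 1 and 4, there is a constant $0<c\le1$ such that, for every $k$ and every history,*

$$q_k(B(x,r))\ge c\min\{r,1\}^{d^*}\qquad\text{for all }x\in S,\ r>0.$$

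*Proof.* Choose $i$ with $x\in S_i$, and put $t=\min\{r,1\}/(1+\operatorname{diam}S)\le 1$. The set $(1-t)x+tS_i$ lies in $S_i$ by convexity, and it lies in $B(x,r)$ because $t\operatorname{diam}S<r$. Its $\mu_i$-measure is $t^{d_i}\mu_i(S_i)$. Hence $q_k(B(x,r))\ge\bar p\,\bar q\,t^{d^*}\min_\ell\mu_\ell(S_\ell)$. □

Theorem 1 shows that the estimates become accurate simultaneously at all the points compared in Step 3.

**Theorem 1.** *Under Assumptions 1–4 and condition (2),*

$$\Delta_n:=\max_{j\le i_n}\big|\hat f_n(X_j)-f(X_j)\big|\to0\quad\textit{w.p.1.}$$

*Proof.* Both $f$ and the noise are bounded. After a change of units we may therefore assume that, with probability one, $|Y_k-f(x)|\le1/2$ for all $k$ and all $x\in S$.

Fix $0<\varepsilon\le1/6$. Since $f$ is uniformly continuous, $r_k\to0$ and $i_n\to\infty$, every sufficiently large $n$ satisfies

$$|f(x')-f(x)|\le\varepsilon\quad\text{whenever } x,x'\in S,\ \ x'\in B(x,r_k),\ \ k>i_n. \tag{4}$$

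Fix such an $n$, an index $j\le i_n$ and a sign $\eta\in\{-1,1\}$. For $k\le n$, define

$$I_k=\mathbf 1\{X_k\in B(X_j,r_k)\},\qquad W_k=I_k\big[\eta\,(Y_k-f(X_j))-3\varepsilon\big].$$

Then $|W_k|\le I_k$, and clearing the denominator in (1) gives

$$\eta\big(\hat f_n(X_j)-f(X_j)\big)\ge3\varepsilon\iff\sum_{k=1}^nW_k\ge0. \tag{5}$$

Let $i_n<k\le n$. The center $X_j$ is then $\mathcal H_{k-1}$-measurable, so Lemma 1 and (2) give

$$\pi_k:=\mathbb E[I_k\mid\mathcal H_{k-1}]=q_k(B(X_j,r_k))\ge b\,n^{\gamma-1},$$

where $b=c\min\{\kappa,1\}^{d^*}\le1$. By (3) and (4),

$$\mathbb E[W_k\mid\mathcal H_{k-1},X_k]=I_k\big[\eta\,(f(X_k)-f(X_j))-3\varepsilon\big]\le-2\varepsilon I_k. \tag{6}$$

Since $W_k^2\le I_k$ and $e^u\le1+u+u^2$ for $|u|\le1$, it follows that

$$\mathbb E\big[e^{\varepsilon W_k}\mid\mathcal H_{k-1}\big]\le1-2\varepsilon^2\pi_k+\varepsilon^2\pi_k\le\exp\big(-b\varepsilon^2n^{\gamma-1}\big). \tag{7}$$

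For these $k$, the variables $W_1,\ldots,W_{k-1}$ are $\mathcal H_{k-1}$-measurable. We may thus apply (7) for $k=n,n-1,\ldots,i_n+1$ in turn, and use $W_k\le1$ for the remaining $i_n$ terms. With Markov's inequality, this yields

$$\mathbb P\Big(\sum_{k=1}^nW_k\ge0\Big)\le\mathbb E\prod_{k=1}^ne^{\varepsilon W_k}\le\exp\big(\varepsilon i_n-b\varepsilon^2(n-i_n)n^{\gamma-1}\big)\le\exp\big(i_n-b\varepsilon^2n^\gamma\big), \tag{8}$$

where the last step uses $\varepsilon+b\varepsilon^2n^{\gamma-1}\le1$. By (5) and a union bound over $j$ and $\eta$,

$$\mathbb P(\Delta_n\ge3\varepsilon)\le2n\exp\big(i_n-b\varepsilon^2n^\gamma\big).$$

The right side is summable in $n$ because $i_n/n^\gamma\to0$. The Borel–Cantelli lemma, applied for $\varepsilon=1/6,1/7,\ldots$, completes the proof. □

The main convergence result, which contains Theorem 2 of [7], now follows as it would for a search without noise.

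**Theorem 2.** *Under Assumptions 1–4 and condition (2),*

$$\hat f_n^*\to f^*\quad\textit{and}\quad f(x_n^*)\to f^*\quad\textit{w.p.1.}$$

*Proof.* Let $x^*$ minimize $f$ on $S$, and let $0<r\le1$. By Lemma 1 and successive conditioning, the probability that $X_1,\ldots,X_m$ all miss $B(x^*,r)$ is at most $(1-cr^{d^*})^m$, which tends to zero. With probability one, therefore, the search visits each of the balls $B(x^*,1/\ell)$, $\ell=1,2,\ldots$. Since $f$ is continuous and $i_n\to\infty$, we obtain $\min_{j\le i_n}f(X_j)\to f^*$ w.p.1. Finally,

$$\Big|\hat f_n^*-\min_{j\le i_n}f(X_j)\Big|\le\Delta_n\qquad\text{and}\qquad\big|f(x_n^*)-\hat f_n^*\big|\le\Delta_n,$$

so both claims follow from Theorem 1. □

## 4. The Case of Unbounded Noise

The proof of the main theorem is complete. We add that it needs only an exponential moment of the noise. For example, it covers Gaussian errors whose variances are bounded over $S$.

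**Corollary 1.** *Theorems 1 and 2 remain true when Assumption 3 is replaced by the condition that, for some $\theta>0$,*

$$\sup_{x\in S}\mathbb E\,e^{\theta|g(x,\xi)-f(x)|}<\infty.$$

*Proof.* Follow the proof of Theorem 1 without changing units. Relations (4)–(6) and the lower bound on $\pi_k$ still hold. We now have $|W_k|\le I_kV_k$, where

$$V_k=|Y_k-f(X_k)|+2\max_S|f|+3\varepsilon$$

is $\mathcal H_k$-measurable. By hypothesis, there is a constant $1\le A<\infty$ such that, for all $k$,

$$\mathbb E\big[(1+V_k^2)e^{\theta V_k/2}\mid\mathcal H_{k-1},X_k\big]\le A.$$

Put $\lambda=\min\{\theta/2,\varepsilon/A\}$. For $i_n<k\le n$, the inequality $e^u\le1+u+u^2e^{|u|}$ replaces (7) by

$$\mathbb E\big[e^{\lambda W_k}\mid\mathcal H_{k-1}\big]\le1-2\lambda\varepsilon\pi_k+\lambda^2A\pi_k\le\exp\big(-b\lambda\varepsilon n^{\gamma-1}\big).$$

The initial segment satisfies $\mathbb E\prod_{k\le i_n}e^{\lambda W_k}\le\mathbb E\prod_{k\le i_n}e^{\theta V_k/2}\le A^{i_n}$. Conditioning as in (8) and taking the union bound, we obtain

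$$\mathbb P(\Delta_n\ge3\varepsilon)\le2nA^{i_n}\exp\big(-b\lambda\varepsilon(n-i_n)n^{\gamma-1}\big),$$

which is again summable. The proof of Theorem 2 is unchanged. □

## 5. Examples

Two examples confirm that the conditions made explicit after (2) belong to the original theorem. In both, $S=\{0,1\}$ and $g(x,\xi)=x$, so there is no noise and $f^*=0$.

**Example 1: radii that do not vanish.** Let every $q_n$ be uniform on $S$, and let $r_n=2$, which satisfies the lower bound in (2). Every ball contains $S$, so $\hat f_n^*$ is the mean of all $n$ observations. It converges to $1/2$ with probability one.

**Example 2: positive weights with no uniform lower bound.** Let $q_n(\{0\})=4^{-n}$. With probability at least $1-\sum_{n\ge1}4^{-n}=2/3$, the point $0$ is never sampled. On that event $\hat f_n^*=1$ for all $n$, whatever the radii and the slowing sequence.
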